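# On the Strength of Static and Dynamic Symmetry Breaking, with Applications to Orbitopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry in integer programming is handled either statically, by adding constraints, or dynamically, by discarding subproblems and fixing variables in a variable-branching tree. In this paper we show that neither approach can replace the other, even when the symmetry only permutes the columns of one 0/1 matrix. For one family of problems, lexicographic constraints and polynomially many cuts suffice at the root, while every dynamic method needs exponentially many steps, even with arbitrary split cuts. For a second family, modified orbital branching needs polynomially many nodes and no cuts, while branch-and-cut is exponential over the convex hull of the lexicographic representatives, for every variable order. With many commuting symmetries of order two and a suitable variable order, lexicographic constraints give cutting planes the power of extended resolution on an enlarged formulation. For branch-and-bound without cuts, two interchangeable columns are enough for the full orbitope to reduce an exponential tree to two leaves. Finally, every valid inequality of the full orbitope follows from the lexicographic constraints by polynomially many cuts.

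## 1 Introduction

There are two established ways to exploit symmetry in a 0/1 program. *Static* methods add constraints that remove equivalent solutions. Examples are lexicographic constraints [9] and the inequalities describing orbitopes [12, 16]. *Dynamic* methods act on the branch-and-bound tree. They include isomorphism pruning [19], orbital branching [21], modified orbital branching [20] and orbitopal fixing [4, 15]; see [8] for a common framework. The two approaches have mostly been compared by experiment [22].

Ostrowski, Anjos and Vannelli [20, Section 4.2] ask whether removing symmetry dynamically weakens the relaxations and so enlarges the tree. For matrices with interchangeable columns they argue that it does not, because the LP relaxation has a symmetric optimal solution. They point out that this argument does not cover constraints strengthened by integrality.

That exception turns out to be decisive. Let $x$ be a 0/1 matrix with $2r+1$ rows and two columns, write $d_i=x_{i,1}-x_{i,2}$, and consider

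$$
\begin{aligned}
&(i+1)\,d_{2i-1}+d_{2i}=0 \qquad (i=1,\dots,r),\\
&d_2+d_4+\dots+d_{2r}=d_{2r+1},\\
&x_{2r+1,1}+x_{2r+1,2}=1 .
\end{aligned}\tag{1}
$$

The only nontrivial symmetry of this formulation exchanges the two columns, so one might expect symmetry breaking to save a factor of two. In fact, LP-based branch-and-bound with any dynamic method needs at least $2^{r/2}$ leaves to prove that (1) is infeasible. With the inequalities of the full orbitope it needs two.

In this paper we compare the two approaches, both with and without cutting planes. "Exponential" means $2^{N^{\Omega(1)}}$ for a problem with $N$ variables. A dynamic method may use the symmetry group only to discard nodes and fix variables (Section 2.3), but it may choose its orbit representatives in any way. Our main results are the following.

1. **Static can be exponentially stronger in branch-and-cut.** There are problems with $n$ interchangeable columns that are solved at the root by $n-1$ lexicographic constraints and $O(n^2)$ cuts. Every dynamic method needs exponentially many steps on them, even with split cuts (Theorem 4.1).
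2. **Dynamic can be exponentially stronger.** There are such problems that modified orbital branching solves with $O(n^2)$ nodes and no cuts. Complete lexicographic symmetry breaking, in any variable order, leaves them exponentially hard for branch-and-cut with general disjunctions (Theorem 3.3).
3. **Static constraints can simulate extended resolution.** Every CNF formula has an enlarged formulation with commuting symmetries of order two. With a suitable variable order, one lexicographic constraint per generator lets cutting planes follow any extended resolution proof of the allotted size. Dynamic methods gain nothing comparable from this formulation (Theorem 4.3).
4. **The full orbitope adds a great deal without cuts and little with them.** It gives the exponential gain on (1) (Theorem 5.1). However, each valid inequality of the $m\times n$ orbitope follows from the lexicographic constraints by $2mn^3$ cuts (Theorem 5.2).

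Several earlier results are related. Krishnamurthy [18] introduced symmetry rules to shorten resolution proofs, and Gaevoy [10] separates restricted versions of these rules by adding variables that obstruct the use of symmetry. Verdugo, Verschae and Wiese [25] show that symmetry-breaking inequalities greatly strengthen the sum-of-squares hierarchy for makespan scheduling. Kołodziejczyk and Thapen [17] study lexicographic symmetry breaking on top of extended resolution, whereas we obtain extended resolution from it. These works do not compare static and dynamic methods in branch-and-cut.

We measure algorithms by proof size, as in [2, 3]. The one substantial result that we use without proof is the lower bound of Gläser and Pfetsch [11].

Section 2 defines the methods being compared. Section 3 shows the strength of modified orbital branching, and Section 4 that of static constraints. Section 5 studies the full orbitope. Section 6 discusses the scope of the results.

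## 2 Symmetry and Branch-and-Cut

### 2.1 Background on Symmetry

We identify a rational system $Ax\le b$, $0\le x\le 1$, with its polytope $P$. All our problems have no 0/1 solution, and the task is to prove this. A proof of optimality has this form once a bound on the objective is added.

A *symmetry* is a permutation of the variables that permutes the inequalities of the system. Let $G$ be a group of symmetries. Given an order of the variables, a *lexicographic leader* is a 0/1 point that is lexicographically largest in its $G$-orbit.

In most of the paper, $G$ consists of all column permutations of an $m\times n$ matrix of variables, and it fixes any other variables. Put

$$
D_{i,j}=\sum_{h=1}^{i}2^{i-h}(x_{h,j}-x_{h,j+1}),\qquad D_{0,j}=0 .
$$

The columns of a 0/1 matrix are lexicographically nonincreasing exactly when the *lexicographic constraints* [9] hold:

$$
D_{m,j}\ge 0\qquad (j=1,\dots,n-1). \tag{2}
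$$

Let $\mathcal L$ be the part of the unit cube that satisfies (2). The *full orbitope* $\mathcal O$ is the convex hull of the 0/1 points of $\mathcal L$.

### 2.2 Branch-and-Cut

A *split disjunction* is $\alpha x\le\beta\ \vee\ \alpha x\ge\beta+1$ with $\alpha,\beta$ integral. A *split cut* is an inequality valid for both resulting parts of the current polytope. We use two special cases.

- A *lift-and-project cut* [1] comes from a disjunction $x_e=0\vee x_e=1$.
- A *Chvátal–Gomory (CG) cut* rounds down the right-hand side of a valid inequality with integral left-hand side.

For example, $D_{m,j}\le 2^{m-i}D_{i,j}+2^{m-i}-1$ on the cube. Hence (2) implies $D_{i,j}>-1$, and each inequality

$$
D_{i,j}\ge 0 \tag{3}
$$

is a CG cut for $\mathcal L$.

Let $B(P)$ be the least number of leaves in a tree that branches on split disjunctions and has an infeasible LP at every leaf. The following facts are standard [3, 7].

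**Lemma 2.1**

*(a) If $P'$ is obtained from $P$ by adding a split cut, then $B(P)\le B(P')+2$.*

*(b) If an affine map with integer coefficients sends $Q$ into $P$, then $B(Q)\le B(P)$.*

**Proof:** For (a), scale the cut to $cx\le\gamma$ with integer data, and branch on $cx\le\gamma\vee cx\ge\gamma+1$. In the second child, branch on the disjunction that produced the cut. Both resulting LPs are infeasible. For (b), substitute the map into every disjunction of a tree for $P$. □

Thus branch-and-cut with split cuts needs at least $(B(P)-1)/2$ branchings and cuts, even if it may branch on general disjunctions.

### 2.3 Dynamic Methods

A *dynamic tree* for $(P,G)$ is a binary tree in which each inner node branches on a free variable. Each node corresponds to a face of the unit cube. Every leaf is labelled *kept* or *discarded*, subject to one condition:

> Every $G$-orbit of 0/1 points has a point in a kept leaf.

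The *cost* of the tree is the number of discarded leaves plus the sum of $B(P\cap C)$ over the kept leaves $C$.

Fixing a variable is a branching in which one child is a leaf. Consider, for example, modified orbital branching. Suppose that the stabilizer of a node in $G$ acts as the full symmetric group on an orbit $\{x_{e_1},\dots,x_{e_p}\}$. For a chosen $b$, the method branches on

$$
x_{e_1}=\dots=x_{e_b}=1\quad\vee\quad x_{e_b}=\dots=x_{e_p}=0. \tag{4}
$$

This is a branching on $x_{e_b}$ followed by fixings. Every 0/1 point of the node is equivalent to a point of one of the two children, so the condition above holds.

In the same way, orbital branching, isomorphism pruning, orbital fixing and full orbitopal fixing produce dynamic trees. The definition also allows representatives that are tailored to the instance or hard to compute.

Suppose that such a method is combined with split cuts and performs $s$ branchings, fixings and cuts in total. Rederiving the cuts at each kept leaf gives a dynamic tree of cost $O(s^2)$. Lower bounds on cost therefore apply to these algorithms. The definition does not cover algorithms that use $G$ to produce inequalities, for instance by permuting cuts.

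## 3 The Strength of Modified Orbital Branching

### 3.1 The Clique-Coloring Problem

For $2\le k\le n$, take a $k\times n$ matrix with rows $y,x_1,\dots,x_{k-1}$ and constraints

$$
\begin{aligned}
&\textstyle\sum_{j}y_j\ge k,\\
&\textstyle\sum_{g}x_{g,j}\ge 1 &&\text{for all } j,\\
&x_{g,i}+x_{g,j}+y_i+y_j\le 3 &&\text{for all } g \text{ and } i<j.
\end{aligned}\tag{5}
$$

The columns are vertices. The constraints ask for $k$ vertices with pairwise different colors when only $k-1$ colors exist. So (5) has no 0/1 solution, and all column permutations are symmetries.

The usual clique-coloring program has additional edge variables $e_{ij}$. In place of the last line of (5) it has the constraints $y_i+y_j\le 1+e_{ij}$ and $x_{g,i}+x_{g,j}\le 2-e_{ij}$. Gläser and Pfetsch [11], building on Pudlák [23], prove the following: there are a constant $c\in(0,1)$ and a choice $k=k(n)$ such that every tree of split disjunctions for that program has at least $2^{n^c}$ leaves, for all large $n$.

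We fix this $c$ and $k(n)$, assume throughout that $n$ is large, and write $Q_n$ for the polytope (5). Deleting the edge variables maps the clique-coloring polytope into $Q_n$. By Lemma 2.1(b),

$$
B(Q_n)\ge 2^{n^c}. \tag{6}
$$

**Theorem 3.1** *Modified orbital branching solves $Q_n$ with $k$ branchings and no cuts.*

**Proof:** Apply (4) to the row $y$ with $b=k$. The right child has $\sum_j y_j\le k-1$ and is infeasible. The left child has $y_1=\dots=y_k=1$.

Now let $g=1,\dots,k-1$ in turn. The columns $g,\dots,k$ have identical fixings, and $\{x_{g,g},\dots,x_{g,k}\}$ is an orbit. Apply (4) to it with $b=2$. The left child violates the last line of (5). The right child fixes $x_{g,g+1}=\dots=x_{g,k}=0$.

At the end, $x_{g,k}=0$ for all $g$, so the last LP is infeasible. □

On Jeroslow's problem [13], modified orbital branching saves a linear factor over the earlier dynamic methods [20]. The second part of this proof gives an exponential saving. We use the usual conventions, in which orbital branching is (4) with $b=1$ and isomorphism pruning prefers ones in the order of branching.

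**Theorem 3.2** *Consider the $(n-1)\times n$ problem with constraints $\sum_g x_{g,j}\ge1$ for all $j$ and $x_{g,i}+x_{g,j}\le 1$ for all $g$ and $i<j$. Without cuts, modified orbital branching solves it with $n-1$ branchings. Orbital branching and isomorphism pruning need at least $2^{n-2}$ leaves under every branching rule.*

**Proof:** The upper bound is obtained as above.

Call a node *plain* if, in each row, only the first variable branched on may be fixed to one, and rows not yet branched on are entirely free. Isomorphism pruning never discards a plain node, since each row already has its only one, if any, in the earliest possible position.

Under either method, branching in a new row of a plain node gives two plain children. Branching in an old row gives at least one. If two rows of a plain node are entirely free, its LP is feasible: set these rows to $1/2$ and all other free variables to zero. Hence every maximal path of plain nodes branches in at least $n-2$ new rows, and there are at least $2^{n-2}$ leaves. □

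### 3.2 Comparison with Lexicographic Symmetry Breaking

A static method chooses its variable order before it knows which rows matter. The next lemma shows that a few rows can use up all of its effect.

**Lemma 3.1** *Let $G$ be the column group of an $m\times n$ matrix with $m\ge n-1$, and fix any order of all the variables. One can assign distinct unit vectors to $n-1$ of the rows so that every 0/1 point with these rows is a lexicographic leader.*

**Proof:** For $p=1,\dots,n-1$, let $x_{i_p,j_p}$ be the first matrix variable outside the rows $i_1,\dots,i_{p-1}$ and outside the columns $j_1,\dots,j_{p-1}$. Assign the $j_p$th unit vector to row $i_p$.

Let $x$ have these rows, and let $\pi$ be a nonidentity column permutation. Since $\pi$ moves at least two columns, there is a least $p$ with $\pi(j_p)\ne j_p$.

A matrix variable preceding $x_{i_p,j_p}$ lies in a row $i_q$ or a column $j_q$ with $q<p$. The points $x$ and $\pi(x)$ agree on these rows and columns, and on all variables outside the matrix. At position $(i_p,j_p)$, the point $x$ has a one and $\pi(x)$ has a zero. □

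Stack $n$ copies of the matrix in (5) to form an $nk\times n$ matrix, and add selector variables $s_1,\dots,s_n$. Let $R_n$ have the constraint $\sum_\beta s_\beta\ge 1$ and, for each copy $\beta$, the constraints

$$
\sum_j y^\beta_j\ge k s_\beta,\qquad
\sum_g x^\beta_{g,j}\ge s_\beta,\qquad
x^\beta_{g,i}+x^\beta_{g,j}+y^\beta_i+y^\beta_j\le 4-s_\beta .
$$

These are (5) when $s_\beta=1$ and are redundant when $s_\beta=0$. The group $G$ permutes the $n$ columns of the stacked matrix.

**Theorem 3.3** *Modified orbital branching solves $R_n$ with $n(k+1)$ branchings and no cuts. In contrast, for every variable order, the set $T$ of lexicographic leaders for $G$ satisfies*

$$
B(R_n\cap\operatorname{conv}T)\ge 2^{n^c}.
$$

**Proof:** Branch on $s_1,s_2,\dots$ in turn, continuing in the zero child. In the child $s_\beta=1$, apply Theorem 3.1 to copy $\beta$. The node with all selectors zero is infeasible.

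For the lower bound, fix $n-1$ rows as in Lemma 3.1. Some copy $\beta$ contains none of them. Set $s_\beta=1$, and set all remaining variables outside copy $\beta$ to zero. This defines a face of the cube whose vertices all lie in $T$. The intersection of this face with $R_n$ is a copy of $Q_n$. Apply Lemma 2.1(b) and (6). □

## 4 The Strength of Symmetry-Breaking Constraints

### 4.1 Masking

No dynamic method can discard a node that contains a 0/1 point fixed by $G$, since that point is a whole orbit. We now reformulate a problem so that such points remain available until many branchings have been made.

Partition the variables of $P$ into $G$-invariant *blocks* $E_1,\dots,E_q$ and a set $U$ of variables fixed by $G$. For $h=1,\dots,H$, introduce a copy $X_{e,h}$ of each variable $e\notin U$, and one *mask* variable $t_{i,h}$ for each block. Put

$$
\hat x_e=\sum_{h=1}^H (X_{e,h}-t_{i,h})\quad(e\in E_i),\qquad \hat x_e=x_e\quad (e\in U).
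$$

The *masked problem* $P^H$ consists of the bounds on all its variables and the constraints

$$
X_{e,h}\ge t_{i,h}\quad(e\in E_i),\qquad \hat x\in P .
$$

The group $G$ acts on $P^H$ through the index $e$. Since $\hat x$ has integer coefficients, $P^H$ has no 0/1 point.

We call $\{t_{i,h}\}\cup\{X_{e,h}:e\in E_i\}$ a *cell*. A cell whose variables are all zero, or all one, contributes nothing to $\hat x$.

This gives many embeddings of $P$ into $P^H$. Choose one *live* cell in each block, set its mask to zero, and place the original variables in it. Give every other cell a constant value, zero or one, and keep the variables of $U$. The result is an integer affine map with $\hat x=x$.

**Lemma 4.1** *Every dynamic tree for $(P^H,G)$ has cost at least $\min\{2^H,B(P)\}$.*

**Proof:** We use the halving argument familiar from lower bounds for tree-like proofs [24]. Suppose that the tree has fewer than $2^H$ leaves. Descend from the root by the following rules.

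- At a branching on a variable of $U$, follow both children.
- At the first branching on a variable of a given cell, follow a child with the smaller number of leaves. Assign the value chosen there to that cell.
- At a later branching in the same cell, follow the assigned value.

Each use of the second rule at least halves the number of leaves below the current node. So fewer than $H$ cells are assigned on any path.

Let $C$ be a leaf that is reached. Its fixings are constant on each cell. It therefore contains a 0/1 point that is constant on each cell. This point is fixed by $G$, so $C$ is kept.

Every block has an unassigned cell. Make one such cell live, give the assigned cells their values, and set the other cells to zero. Let $C'$ be the face of the original cube defined by the fixings of $U$ in $C$. The resulting embedding sends $P\cap C'$ into $P^H\cap C$. Hence $B(P\cap C')\le B(P^H\cap C)$.

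The branchings on $U$ that we followed form a tree whose leaves are the faces $C'$. Therefore $B(P)\le\sum B(P\cap C')$, which is at most the cost of the dynamic tree. □

The proof only needs points that are constant on the $G$-orbits of the variables. It therefore holds for any larger group with the same orbits.

One can ensure that the entire symmetry group of the formulation is such a group. Add a redundant inequality stating that a weighted sum of all variables is nonnegative. Choose the weights to be constant on each orbit, different on different orbits, and larger than all other coefficients. Every symmetry must fix this inequality, and so must preserve the orbits.

### 4.2 Masking and Orbitopes

Mask $Q_n$ with its $k$ rows as blocks and with $H=2n$. The copies form a $2nk\times n$ matrix with interchangeable columns.

**Theorem 4.1** *List the copies of the row $y$ first. After the constraints (2) are added to $Q_n^{2n}$, at most $2n+k^2$ CG cuts make its LP relaxation infeasible. In contrast, every dynamic tree for $Q_n^{2n}$ and its column group has cost at least $2^{n^c}$.*

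**Proof:** The lower bound follows from Lemma 4.1 and (6).

For the upper bound, let $Y_{h,j}$ and $t_h$ be the copies and masks of the row $y$. Put $M=2^H$ and

$$
L_j=\sum_{h=1}^H 2^{H-h}(Y_{h,j}-t_h).
$$

All terms are nonnegative, so $\hat y_j\le L_j\le M\hat y_j$. The cut $D_{H,j}\ge0$ from (3) says that $L_{j+1}\le L_j$. Thus $\hat y_{j+1}\le M\hat y_j$, and

$$
M(\hat y_{j+1}-\hat y_j)\le (M-1)\hat y_{j+1}\le M-1 .
$$

So $\hat y_{j+1}\le\hat y_j$ is a CG cut.

Next, $k\le\sum_j\hat y_j\le k-1+(n-k+1)\hat y_k$ gives the cut $\hat y_k\ge 1$. It follows that $\hat y_1=\dots=\hat y_k=1$, and hence $\hat x_{g,i}+\hat x_{g,j}\le1$ for $i<j\le k$.

We finish with the standard pigeonhole argument [6]. Fix $g$ and let $S_p=\sum_{j\le p}\hat x_{g,j}$. We have $S_2\le 1$. If $S_p\le1$ and $p<k$, then

$$
pS_{p+1}=(p-1)S_p+\sum_{j\le p}(\hat x_{g,j}+\hat x_{g,p+1})\le 2p-1,
$$

so $S_{p+1}\le 1$ is a CG cut. After these cuts, the LP implies

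$$
k\le\sum_g\sum_{j\le k}\hat x_{g,j}\le k-1 .
$$

We used $2(n-1)+1+(k-1)(k-2)$ cuts. □

The large coefficients in (2) are not essential here. The inequalities $\hat y_j\ge\hat y_{j+1}$ simply sort the columns by their sums over the first $H$ rows. They can be added in place of (2).

A solver with conflict analysis may record its symmetry deductions and use them to derive cuts. Each deduction of orbitopal fixing, for a fixed row order, is a *clause* valid for $\mathcal O$. A clause is an inequality

$$
\sum_{e\in I}x_e+\sum_{e\in J}(1-x_e)\ge1
$$

with $I$ and $J$ disjoint. The cover inequalities of [12] also have this form. The next theorem shows that clauses cannot replace (2), however they are used in branch-and-cut.

**Theorem 4.2** *Fix any order of the rows of $Q_n^{2n}$. If $P$ is obtained from $Q_n^{2n}$ by adding at most $2^n$ clauses valid for $\mathcal O$, then $B(P)\ge2^{n^c}$.*

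**Proof:** In each block, make the cell that comes last in the row order live. Then none of the first $2n-1$ rows is live. Give the other cells independent, uniformly random values. These values define a random face $R$ of the cube.

Consider one of the clauses, and let $C$ be the face on which all its terms are zero. The face $C$ contains no 0/1 point of $\mathcal O$. If $C\cap R=\emptyset$, the clause holds throughout $R$.

Suppose that $C$ meets $R$ for some outcome. Then the fixings of $C$ are constant within each of the first $2n-1$ rows. Assume that $n-1$ of these rows are entirely free in $C$. Place the first $n-1$ unit vectors in them, from top to bottom, and make the other rows among the first $2n-1$ constant. This can be completed to a 0/1 point of $C$ with strictly decreasing columns, a contradiction.

So $C$ has fixings in at least $n+1$ of these rows, and it meets $R$ with probability at most $2^{-n-1}$. For some outcome, all the clauses therefore hold on $R$. The corresponding embedding sends $Q_n$ into $P$, and (6) applies. □

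### 4.3 Simulating Extended Resolution

Theorem 4.1 concerns one family of problems. With more general groups, a similar construction applies to every unsatisfiable formula.

Let $F$ be an unsatisfiable CNF formula in variables $u_1,\dots,u_N$, where $N\ge2$, and let $P_F$ be the polytope defined by its clauses. An *extended resolution refutation* first defines new variables

$$
u_v\leftrightarrow \ell_1\wedge\ell_2\qquad(v=N+1,\dots,N+K),
$$

where $\ell_1,\ell_2$ are literals on two distinct earlier variables. It then derives the empty clause by resolution from $F$ and the three clauses of each definition. No superpolynomial lower bound is known for this proof system.

We construct a formulation that depends on $F$ and $K$ but not on the definitions. The idea of obtaining extension variables from initially useless variables comes from work on redundancy rules [5, 26].

For $a\le N$ there is a variable $x_a$, and we write $[u_a=1]=x_a$ and $[u_a=0]=1-x_a$. For $N<v\le N+K$ there are variables $z_{v,0},z_{v,1}$, and we write $[u_v=\gamma]=z_{v,\gamma}$. For each such $v$ and each $a<v$ there are four variables $w^{av}_{\alpha\gamma}$, with $\alpha,\gamma\in\{0,1\}$. The problem $\Lambda$ consists of the clauses of $F$ and

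$$
z_{v,0}+z_{v,1}=1,\qquad
w^{av}_{\alpha0}+w^{av}_{\alpha1}=[u_a=\alpha],\qquad
w^{av}_{0\gamma}+w^{av}_{1\gamma}=[u_v=\gamma]. \tag{7}
$$

Negating $u_v$, for $v>N$, gives a symmetry $\sigma_v$. It flips the index that records the value of $u_v$ in every variable that has one. These $K$ symmetries commute and have order two. Let $G$ be the group they generate.

Mask $\Lambda$ with $U=\{x_1,\dots,x_N\}$, taking each pair $z_{v,\cdot}$ and each quadruple $w^{av}$ as a block. The problem $\Lambda^H$ adds $O(HK(N+K))$ variables and constraints to $P_F$.

Given a variable order, write the pairs exchanged by $\sigma_v$ as the rows of a two-column matrix. Put the earlier variable of each pair on the left, and sort the rows by their left entries. The *lexicographic constraint of $\sigma_v$* is (2) for this matrix. Every lexicographic leader for $G$ satisfies all $K$ of these constraints.

**Theorem 4.3** *Suppose that $F$ has an extended resolution refutation with $K$ definitions and $L$ resolution steps. For every $H\ge1$ there is a variable order such that, after the $K$ lexicographic constraints are added to $\Lambda^H$, at most $6K+L$ CG cuts make its LP relaxation infeasible. In contrast, every dynamic tree for $(\Lambda^H,G)$ has cost at least $\min\{2^H,B(P_F)\}$.*

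**Proof:** Set $z_{v,0}=1$, $z_{v,1}=0$, $w^{av}_{\alpha0}=[u_a=\alpha]$ and $w^{av}_{\alpha1}=0$. This is an integer affine map from $P_F$ into $\Lambda$. The lower bound follows from Lemmas 2.1(b) and 4.1.

For the upper bound, consider the definition $u_v\leftrightarrow\ell_1\wedge\ell_2$. Let $\ell_1$ be false when $u_a=\alpha$, and let $\ell_2$ be false when $u_b=\beta$. Associate with $v$ the three ordered pairs

$$
(w^{av}_{\alpha0},\,w^{av}_{\alpha1}),\qquad
(w^{bv}_{\beta0},\,w^{bv}_{\beta1}),\qquad
(z_{v,1},\,z_{v,0}).
$$

For $v=N+1,\dots,N+K$ in turn, list the $H$ copies of the first pair, then those of the second, then those of the third. List all other variables last. The symmetry $\sigma_v$ fixes the variables listed for earlier definitions. So these $3H$ pairs are the first rows of its matrix.

Let $(p_i,q_i)$ be the linear forms $\hat x_e$ belonging to the $i$th pair. We also identify each literal with its linear form, so that $p_3=u_v$ and $q_3=1-u_v$.

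Add the cuts (3) for the first $H$, $2H$ and $3H$ rows. The two variables of a row have the same mask, which cancels. With $M=2^{3H}$, the cuts imply

$$
q_i\le M(p_1+\dots+p_i)\qquad(i=1,2,3). \tag{8}
$$

For $i=1,2$, the equations (7) give $p_i\le1-u_v$, $q_i\le u_v$ and $p_i+q_i=1-\ell_i$. By (8),

$$
q_i\le2M(1-u_v)\le2M(1-q_i),
$$

so $q_i\le0$ is a CG cut. After these two cuts we have $p_i=1-\ell_i$, and hence

$$
u_v\le\ell_1,\qquad u_v\le\ell_2 .
$$

Put $S=(1-\ell_1)+(1-\ell_2)+u_v$. The case $i=3$ of (8) gives $1\le u_v+MS\le(M+1)S$. So $S\ge1$ is a CG cut.

We have obtained all three clauses of the definition with six cuts. Each resolution step takes at most one further CG cut [6]. Indeed, the sum of the two premises shows that the literals of the resolvent add up to at least $1/2$. □

### 4.4 Combining the Two Approaches

At a node whose fixings are invariant under $G$, one may add the constraints (2) locally, with a row order chosen for that node. This can be exponentially stronger than both approaches on the same problem. Mask $R_n$ with its rows as blocks, with the selectors as $U$, and with $H=2n$.

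**Corollary 4.1** *With local lexicographic constraints, $R_n^{2n}$ is solved by $n$ branchings and $n(2n+k^2)$ CG cuts. For its column group, every dynamic tree has cost at least $2^{n^c}$, and $B(R_n^{2n}\cap\operatorname{conv}T)\ge2^{n^c}$ for the set $T$ of lexicographic leaders of any variable order.*

**Proof:** Branch on the selectors. In the child $s_\beta=1$, list the copies of $y^\beta$ first and follow the proof of Theorem 4.1.

The dynamic bound follows from Lemma 4.1, since $B(R_n)\ge2^{n^c}$ by Theorem 3.3.

For the static bound, fix $n-1$ rows as in Lemma 3.1, and choose a copy $\beta$ that contains none of them. Set $s_\beta=1$, embed $Q_n$ in copy $\beta$, and set all remaining variables to zero. The fixed rows are distinct unit vectors, so $0\le\hat x\le1$ holds in the other copies. Thus $Q_n$ is mapped into $R_n^{2n}\cap\operatorname{conv}T$. □

## 5 Symmetry Breaking with the Full Orbitope

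### 5.1 Strength of the LP Relaxation

Adding $\mathcal O$ never changes the root LP bound of a column-symmetric problem. Averaging over the group gives an optimal solution with equal columns, and this is a convex combination of 0/1 matrices with equal columns.

Theorem 4.3 of [20] states that (2) also leaves the LP unchanged at every node created by modified orbital branching in row order. The averaging argument does not extend to nodes with a partly fixed row.

**Example 5.1** *Take a $2\times2$ matrix with $x_{1,1}+x_{1,2}=7/4$ and $4d_1+d_2=0$. At the node $x_{1,1}=1$, the LP has a unique solution, with $d_1=1/4$ and $d_2=-1$. This solution violates (2), which reads $2d_1+d_2\ge0$.*

When the branching order is free, the effect of $\mathcal O$ can be exponential. Let $P$ be the polytope (1) and let $\sigma$ exchange the columns.

We compare $\mathcal O$ with every symmetry-breaking system that also keeps a copy of each fractional point. Such a system defines a convex set $W$ for which $W\cup\sigma(W)$ contains the cube. Examples are $\mathcal L$ and the cube itself.

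**Theorem 5.1** *One variable branching proves that $P\cap\mathcal O$ has no 0/1 point. In contrast, let $W$ be as above, and consider a dynamic tree in which every orbit has a point of $W$ in a kept leaf. If $P\cap W\cap C=\emptyset$ for every kept leaf $C$, then the tree has at least $2^{r/2}$ leaves.*

**Proof:** Write $x\in P\cap\mathcal O$ as a convex combination, with positive weights, of sorted 0/1 matrices. Suppose that all these matrices have $d_1=\dots=d_{2i-2}=0$. Each of them then satisfies

$$
d_{2i-1}\ge0,\qquad d_{2i-1}+d_{2i}\ge0 .
$$

At $x$, the second expression equals $-i\,d_{2i-1}$. So both expressions vanish at $x$, and hence at each of the matrices. By induction, $d_1=\dots=d_{2r}=0$.

The remaining equations of (1) now force $x_{2r+1,1}=1/2$. Branching on this variable gives two infeasible LPs.

For the lower bound, let the tree have $s$ leaves. The at most $s^2$ faces $E=C\cap\sigma(C')$, for leaves $C$ and $C'$, cover all 0/1 points. We claim that none of them meets $P$.

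- If $C$ and $C'$ are both kept, then $P\cap E$ avoids both $W$ and $\sigma(W)$, so it is empty.
- Suppose that $C$ is kept and $C'$ is discarded. For each vertex $v$ of $E$, the point $\sigma(v)$ lies in a discarded leaf, so $v\in W$. By convexity $E\subseteq W$, and thus $P\cap E=\emptyset$. The opposite case follows by applying $\sigma$.
- If both are discarded, then $E$ is empty. Otherwise the whole orbit of one of its vertices would be discarded.

For $z\in\{0,1\}^{2r}$, let $x(z)$ have rows $(z_i,z_i)$ for $i\le 2r$ and last row $(1,0)$. Suppose that a face $E$ contains $x(z)$ and leaves rows $2i-1$ and $2i$ entirely free. Replacing these rows by $(0,\tfrac1{i+1})$ and $(1,0)$ gives a point of $P\cap E$, which is impossible.

So each face $E$ that contains some $x(z)$ determines at least $r$ coordinates of $z$. It contains at most $2^r$ of the $2^{2r}$ points $x(z)$. Hence $s^2\ge2^r$. □

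### 5.2 Deriving the Orbitope by Cutting Planes

We next show that standard cuts can recover any inequality of $\mathcal O$ in polynomially many steps. The proof follows the dynamic program behind the extended formulation of Kaibel and Loos [14]. We count cuts and make no claim about the size of their coefficients.

**Theorem 5.2** *Every rational inequality valid for the $m\times n$ full orbitope is implied by $\mathcal L$ together with a sequence of at most $2mn^3$ CG and lift-and-project cuts.*

**Proof:** Let $\lambda x$ be the left-hand side of the inequality, written with $\le$. Let $\lambda_i^{a,b}(x)$ be the part of $\lambda x$ on rows $i,\dots,m$ and columns $a,\dots,b$. Let $V_i(a,b)$ be its maximum over 0/1 submatrices with nonincreasing columns. Both are zero for an empty submatrix. For $a-1\le p\le b$,

$$
\sum_{j=a}^p\lambda_{i,j}+V_{i+1}(a,p)+V_{i+1}(p+1,b)\le V_i(a,b). \tag{9}
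$$

Indeed, placing a row of ones above one sorted submatrix, and a row of zeros above another to its right, gives a sorted submatrix.

First add all the cuts (3). Let $Z$ denote the current polytope, and put

$$
\Phi_i(a,b)=\{x: D_{i-1,j}=0\text{ for }a\le j<b\}.
$$

By downward induction on $i$, we add cuts so that

$$
\lambda_i^{a,b}(x)\le V_i(a,b)\quad\text{on } Z\cap\Phi_i(a,b),\ \text{ for all }a\le b. \tag{10}
$$

This is trivial for $i=m+1$. Assume it for $i+1$, and fix $a\le b$. On $Z\cap\Phi_i(a,b)$, the cuts (3) give $x_{i,a}\ge\dots\ge x_{i,b}$.

Suppose that such a point has $x_{i,j}=1$ for $a\le j\le p$ and $x_{i,j}=0$ for $p<j\le b$. Then it lies in $\Phi_{i+1}(a,p)\cap\Phi_{i+1}(p+1,b)$. By (9) and the induction hypothesis, it satisfies the inequality in (10).

It remains to combine these cases. The functions

$$
f_p=\sum_{a\le j<b}D_{i-1,j}+\sum_{j=a}^p(1-x_{i,j})\qquad(a-1\le p\le b)
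$$

are nonnegative on $Z$. We have just seen that the inequality holds where $f_b=0$. Suppose that it holds where $f_{p+1}=0$, and consider a point of $Z$ with $f_p=0$.

- If $x_{i,p+1}=1$, then $f_{p+1}=0$.
- If $x_{i,p+1}=0$, then row $i$ has the form treated above.

The inequality holds in both cases. Consequently, for sufficiently large $M$,

$$
\lambda_i^{a,b}(x)\le V_i(a,b)+Mf_p(x)
$$

holds at all the finitely many vertices of $Z\cap\{x_{i,p+1}=0\}$ and $Z\cap\{x_{i,p+1}=1\}$. It is therefore a lift-and-project cut. Once it is added, the inequality in (10) holds where $f_p=0$.

After $b-a+1$ such cuts we reach $p=a-1$, which is (10). The case $i=1$, $a=1$, $b=n$ proves the theorem, since $\Phi_1(1,n)$ is the whole space. The total number of cuts is at most

$$
(m-1)(n-1)+m\binom{n+2}{3}\le 2mn^3. \qquad\square
$$

**Corollary 5.1** *Let $P$ have no 0/1 point and be invariant under the column permutations of an $m\times n$ matrix. Then*

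$$
B(P\cap\mathcal L)\le(4mn^3+1)\,B(P\cap\mathcal O)
\qquad\text{and}\qquad
B(P)\le n!\,B(P\cap\mathcal L).
$$

**Proof:** At each leaf of a tree for $P\cap\mathcal O$, the part of $P$ satisfying the branching constraints is disjoint from $\mathcal O$. Separate it strictly by an inequality valid for $\mathcal O$, and apply Theorem 5.2 and Lemma 2.1(a).

For the second bound, regard the columns as binary numbers. Comparing two of them is a split disjunction. Insertion sort gives a tree with $n!$ leaves, each contained in a permuted copy of $P\cap\mathcal L$. □

So the gain in Theorem 5.1 disappears once general disjunctions are allowed. In that setting, a superpolynomial gain from the orbitope requires a growing number of columns, as in Theorem 4.1.

## 6 Conclusion

The value of a symmetry-breaking method is not determined by the number of equivalent solutions it removes, or by its root LP bound. Static constraints can serve as premises for cuts, and this can be exponentially more useful than any pruning and fixing. Dynamic methods can choose which rows to sort after branching has begun, and this can be exponentially more useful than any lexicographic order fixed in advance. Corollary 4.1 suggests adding symmetry-breaking constraints locally and passing them to the cut generator.

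These are worst-case results on constructed instances, and they concern the specified symmetry groups. The upper bounds show that short proofs exist, not that a given solver will find them. We have not determined whether static constraints remain exponentially stronger when a dynamic method may also add all symmetric images of its cuts.
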